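# Eigensearch: Optimal Adaptive Learning Rates for SGD on Quadratic Objectives with Arbitrary Hessian Spectrums

Claude

*Autonomous unpublished manuscript*

## Abstract

On a noisy quadratic in dimension $d$, the last iterate of SGD with the Eigencurve schedule reaches normalized error $\varepsilon$ in about $(\sum_i\sqrt{s_i})^2/\varepsilon$ steps, where $s_i$ counts the Hessian eigenvalues in the $i$-th dyadic range. This can exceed the statistical limit $d/\varepsilon$ by the logarithm of the condition number $\kappa$. We ask what replaces this quantity when each learning rate is chosen *after* its stochastic gradient is seen. We answer for Gaussian noise and every Hessian, up to absolute constants and a burn-in of $\tilde O(\kappa)$ steps.

For $\varepsilon\le1$, the best data-driven rule needs $\Theta(d/\varepsilon+d\operatorname{Ent})$ steps, where $\operatorname{Ent}$ is the Shannon entropy of the histogram $(s_i/d)$. A rule that is told the minimizer needs $\Theta(d\ln(1+1/\varepsilon)+d\operatorname{Ent})$ steps. A scalar learning rate can therefore make the last iterate minimax optimal without any skewness of the spectrum, and in the worst case the threshold for this is a horizon of order $d\log\log\kappa$. In contrast, in high dimension no rule that uses only the size of the current gradient improves on Eigencurve's variance term by more than a constant.

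## 1 Introduction

Stochastic gradient descent (SGD) minimizes an expected loss $f$ by the iteration
$$w_{t+1}=w_t-\eta_tg_t,\qquad t=0,\dots,T-1,$$
where $g_t$ is a stochastic gradient at $w_t$. When the last iterate is returned, the learning rates $\eta_t$ are the only design choice. They may follow a schedule fixed in advance, or they may be computed during the run, as in line searches, Polyak steps and AdaGrad-Norm.

For fixed schedules on quadratics, Pan, Ye and Zhang (2022) showed how to use the Hessian spectrum. Their Eigencurve schedule sorts the eigenvalues into dyadic bins of sizes $s_i$ and gives each bin a share of the horizon. Its variance term is at most $15\sigma^2S/T$, where $\sigma^2$ is the noise level and
$$S=\Big(\sum_i\sqrt{s_i}\Big)^2 .$$
For a skewed histogram $S=O(d)$, which gives the minimax rate. For a flat histogram $S$ is of order $d\log\kappa$.

The extra factor arises because one number must serve all bins. It is natural to ask whether it survives when that number can react to the gradient it multiplies. *What can the best such rule achieve, and which function of the histogram takes the place of $S$?* Our contributions are as follows.

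1. We prove a lower bound for all learning rate rules. They may be randomized, take negative or arbitrarily long steps, and know the true objective. Reducing the error in each bin $i$ to $\varepsilon_i$ takes order $\sum_is_i\ln(1+1/\varepsilon_i)$ steps.
2. We attain this bound with Eigensearch, an exact line search in a slowly changing metric. This determines the optimal iteration complexity for every Hessian, with or without knowledge of the minimizer.
3. We show that Eigencurve's variance term remains optimal in two situations: for all rules when the bins are much larger than the horizon, and for rules that use only the size of the current gradient when the bins have at least logarithmic size.
4. We give a simple Hessian-free rule whose last iterate asymptotically matches iterate averaging, including the constant.

**Problem Setup.** Let $f(w)=\frac12w^\top Hw-b^\top w$ on $\mathbb R^d$, with minimizer $w_*$. Let $\mu>0$ and $L$ be the extreme eigenvalues of $H$, and put $\kappa=L/\mu$. The gradients are
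$$g_t=H(w_t-w_*)+\sigma H^{1/2}\xi_t,\qquad \xi_t\ \text{i.i.d. }N(0,I_d).$$
This is the model of Pan et al. with a deterministic sample Hessian and Gaussian noise, so their covariance assumption holds with equality. We use the normalized error $x_t=H^{1/2}(w_t-w_*)/\sigma$, which satisfies
$$x_{t+1}=x_t-\eta_tH(x_t+\xi_t),\qquad f(w_t)-f(w_*)=\tfrac{\sigma^2}{2}\|x_t\|^2. \tag{1.1}$$
In these units the minimax rate is $d/T$.

Put $\ell_i=2^i\mu$ for $i\in\mathbb Z$, and $m=\lfloor\log_2\kappa\rfloor+1$. For $0\le i<m$, *bin* $i$ is the span of the eigenvectors with eigenvalues in $[\ell_i,2\ell_i)$. Its dimension is $s_i$, and $x^{(i)}$ is the component of $x$ in it. The entropy of the histogram is
$$\operatorname{Ent}=\sum_{i:s_i>0}\frac{s_i}{d}\ln\frac d{s_i}\le\ln m .$$

We consider three classes of rules.

- In an **oracle rule**, $\eta_t$ is any real measurable function of $g_0,\dots,g_t$ and an independent random seed. The function may depend on $H,\sigma,T,w_0$ and $w_*$.
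- A **data-driven rule** is an oracle rule whose functions do not depend on $w_*$.
- A **sign-blind rule** is an oracle rule for which $\eta_t$ is unchanged when the component of $g_t$ in any one bin is negated. Its dependence on earlier gradients is unrestricted.

Any rule that uses $g_t$ only through quantities such as $\|g_t\|$, $g_t^\top Hg_t$ and $g_t^\top H^{-1}g_t$ is sign-blind. In our model this covers clipping, normalized SGD, AdaGrad-Norm (Ward et al., 2019), DoG (Ivgi et al., 2023), the stochastic Polyak step (Loizou et al., 2021), and exact or Armijo line search on the sample loss.

Lower bounds must exclude a start at the solution. We call a start **cold** if $\|x_0^{(i)}\|^2\ge s_i$ for all $i$, that is, no bin is more accurate than a one-sample estimate. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

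**Related Work.** Iterate averaging attains the error $d/T$ asymptotically (Polyak and Juditsky, 1992). For the last iterate, Ge et al. (2019) showed that step decay loses at most a logarithmic factor, and Wu et al. (2022) gave instance-dependent bounds. Li et al. (2026) and Bordelon and Mori (2026) optimize schedules for power-law spectra, and Grimmer and Shen (2026) do so for smooth convex objectives. These works fix the learning rates in advance. We take the dyadic bins, and the sweep from small to large eigenvalues, from Pan et al. (2022).

Adaptive rates on noisy quadratics were studied by Schaul et al. (2013) and Wu et al. (2018), who optimize the *expected* loss. Collins-Woodfin et al. (2024) derive exact high-dimensional dynamics for adaptive rates that concentrate around a deterministic curve. Ou et al. (2026) study almost sure rates for step sizes chosen before the new sample is drawn. The gain we find comes from the correlation between $\eta_t$ and $\xi_t$, which these settings exclude or average out.

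In derivative-free optimization it is known that a line search along an isotropic random direction contracts the error by about $1-1/d$, and that this order is optimal (Jägersküpper, 2008; Stich et al., 2013). The same effect underlies the logarithm in our bounds. To our knowledge, the optimal complexity over all learning rate rules has not previously been determined for a general Hessian. Table 1 summarizes the results.

*Table 1: Steps needed for $\mathbb E\|x_T\|^2\le\varepsilon\le1$, ignoring burn-in.*

| Method | Steps | Source |
|---|---|---|
| Iterate averaging | $\Theta(d/\varepsilon)$ | Polyak and Juditsky (1992) |
| Eigencurve | $O(S/\varepsilon)$ | Pan et al. (2022) |
| Any sign-blind rule, bins of at least logarithmic size | $\Omega(S/\varepsilon)$ | Corollary 4 |
| Best data-driven rule | $\Theta(d/\varepsilon+d\operatorname{Ent})$ | Theorem 2 |
| Best oracle rule | $\Theta(d\ln(1+1/\varepsilon)+d\operatorname{Ent})$ | Theorem 2 |

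**Paper organization.** Section 2 solves the isotropic case. Section 3 defines Eigensearch and states the main results. Section 4 gives the Hessian-free rule, Section 5 discusses the scope of the results, and Section 6 concludes. All proofs are in the appendices.

## 2 Motivation

The difference between a schedule and a line search is already visible when $H=\lambda I$. The first statement below is standard (compare Wu et al., 2018, Theorem 3).

**Proposition 1.** *Let $H=\lambda I$ and $x_0\ne0$. Every fixed schedule satisfies*
$$\frac1{\mathbb E\|x_T\|^2}\le\frac1{\|x_0\|^2}+\frac Td ,$$
*and some schedule attains equality.*

**Proposition 2.** *Let $H=\lambda I$, $x_0\neq0$ and $d\ge4$. Every oracle rule satisfies*
$$\mathbb E\Big[1+\frac1{\|x_T\|^2}\Big]\le\Big(1+\frac1{\|x_0\|^2}\Big)\Big(1+\frac1{d-3}\Big)^T,$$
*and exact line search on $f$ over $\eta\in\mathbb R$ attains equality.*

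**Remark 1.** These identities suggest that a bin of size $s$ reaches error $\varepsilon$ in $s/\varepsilon$ steps under a schedule, and in $s\ln(1+1/\varepsilon)$ steps under a line search. Eigencurve's complexity is the cheapest way to add up the first kind of cost:
$$\frac S\varepsilon=\inf\Big\{\sum_i\frac{s_i}{\varepsilon_i}:\ \varepsilon_i>0,\ \sum_i\varepsilon_i\le\varepsilon\Big\}.$$
The natural candidate for adaptive rules is therefore
$$\mathcal N(\varepsilon)=\inf\Big\{\sum_is_i\ln\Big(1+\frac1{\varepsilon_i}\Big):\ \varepsilon_i>0,\ \sum_i\varepsilon_i\le\varepsilon\Big\}. \tag{2.1}$$

**Proposition 3.** *For $\varepsilon>0$ and $r\ge1$, we have $\mathcal N(\varepsilon/r)\le r\mathcal N(\varepsilon)$ and*
$$\max\Big\{\ln\Big(1+\frac1\varepsilon\Big),\ \operatorname{Ent}+\ln\frac1\varepsilon\Big\}\le\frac{\mathcal N(\varepsilon)}d\le\operatorname{Ent}+\ln\Big(1+\frac1\varepsilon\Big).$$

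**Main Intuition.** It is not obvious that the costs of different bins should add. A rule might improve many bins in one step, or work on one bin might destroy the accuracy of another.

A step makes progress in two ways. The mean gradient helps a bin only when the learning rate suits both its curvature and its current error, and this cannot persist for many bins at once. The noise helps when it happens to point toward the minimizer, but a single scalar gains only a constant amount from such luck per step, however many bins there are. These two observations lead to the lower bound.

For the upper bound, note that the noise is isotropic in the coordinates $H^{-1}x$. A line search that weights several bins equally in these coordinates contracts them together. We move such a window of equally weighted bins across the spectrum.

## 3 Eigenvalue Dependent Line Search

Eigensearch takes an anchor $\hat w$, error budgets $\varepsilon_0,\dots,\varepsilon_{m-1}>0$ with sum $\varepsilon$, and a bound $R\ge1$ on the initial error. An oracle rule can use $\hat w=w_*$, while a data-driven rule uses an estimate.

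For $k\in\mathbb Z$ define
$$e_k=\sum_i2^{-|k-i|}\varepsilon_i,\qquad\theta_k=\frac1{\ell_k^2e_k},\qquad
p_i^{(k)}=\begin{cases}(\ell_i^{-2}+\theta_k)^{-1},&k\ge i,\\ 16^{k-i}\,p_i^{(i)},&k<i.\end{cases} \tag{3.1}$$
Also set
$$Z_k=\sum_is_ip_i^{(k)},\qquad n_k=\lceil24\kappa+1792\,\theta_kZ_k\rceil,\qquad K=\big\lceil\log_2\big(2\kappa^3(1+R/\varepsilon)\big)\big\rceil. \tag{3.2}$$

The method runs stages $k=-K+1,\dots,K$, where stage $k$ has $n_k$ steps. At its $r$-th step, $1\le r\le n_k$, let $P$ act on bin $i$ as the scalar $(p_i^{(k-1)})^{1-r/n_k}(p_i^{(k)})^{r/n_k}$. Writing $\|u\|_M^2=u^\top Mu$, the learning rate is
$$\eta_t=\operatorname*{arg\,min}_{0\le\eta\le1/(2L)}\ \|w_t-\eta g_t-\hat w\|^2_{H^{-1}P}. \tag{3.3}$$
The matrix only selects the scalar $\eta_t$. The update direction remains $g_t$.

### 3.1 Theoretical Analysis

We begin with the inequality that limits every rule. It holds at every horizon.

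**Lemma 1.** *There are absolute constants $C_0,C_1$ with the following property. Take either an oracle rule and $\delta=1$, or a sign-blind rule and any $\delta\in(0,1]$. Let $J$ be a set of bins with $s_i\ge C_0\ln(2m/\delta)$ and $x_0^{(i)}\ne0$. Then*
$$\sum_{i\in J}\frac{s_i}\delta\ln\Big(1+\frac{\delta}{\mathbb E\|x_T^{(i)}\|^2}\Big)\le C_1\Big(T+m+\sum_{i\in J}\frac{s_i}{\|x_0^{(i)}\|^2}\Big). \tag{3.4}$$

Eigensearch meets the case $\delta=1$ using only nonnegative, stable learning rates.

**Theorem 1.** *Suppose the anchor error $\beta=H^{1/2}(\hat w-w_*)/\sigma$ has law $N(0,vI)$ for some $v\ge0$, is independent of the noise during the run, and satisfies $\mathbb E\|x_0-\beta\|^2\le R$. Then Eigensearch takes*
$$n\le C\sum_is_i\ln\Big(1+\frac1{\varepsilon_i}\Big)+50\kappa K$$
*steps, and its last iterate satisfies $\mathbb E\|x_n-\beta\|^2\le2\varepsilon+\frac32v^2dn$.*

Now fix $R\ge d$. Let $T_{\rm oracle}(\varepsilon)$ be the least $T\ge1$ for which an oracle rule achieves $\mathbb E\|x_T\|^2\le\varepsilon$ for every $w_*$ with $\|x_0\|^2\le R$. Define $T_{\rm data}(\varepsilon)$ in the same way for data-driven rules. Let
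$$T_0=\kappa\ln\big(2\kappa(1+R/\varepsilon)\big).$$
Apart from the $\kappa$ inside the logarithm, this is the usual cost of noiseless gradient descent.

**Theorem 2.** *For every Hessian and every $\varepsilon>0$,*
$$T_{\rm oracle}(\varepsilon)+T_0\asymp\mathcal N(\varepsilon)+T_0,\qquad T_{\rm data}(\varepsilon)+T_0\asymp\frac d\varepsilon+\mathcal N(\varepsilon)+T_0 .$$
*In particular, for $\varepsilon\le1$,*
$$T_{\rm data}(\varepsilon)+T_0\asymp\frac d\varepsilon+d\operatorname{Ent}+T_0 .$$

The histogram thus contributes a one-time cost that does not grow as $\varepsilon$ decreases. This gives a threshold for minimax optimality.

**Corollary 3.**

*(a) For every Hessian, if $T\ge C\big(d\operatorname{Ent}+\kappa\ln(2\kappa(1+RT/d))\big)$, then a data-driven rule achieves*
$$\mathbb E[f(w_T)-f(w_*)]\le C\,\frac{d\sigma^2}T\quad\text{whenever }\|x_0\|^2\le R.$$

*(b) Suppose the start is cold, $T\ge m$, and every nonempty bin has $s_i\ge C_0\ln(2m)$. Then every oracle rule has*
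$$\mathbb E[f(w_T)-f(w_*)]\ge\frac{\sigma^2}2\exp\Big(\operatorname{Ent}-\frac{3C_1T}d\Big).$$

Under the conditions of (b), if $d\le T\le d\operatorname{Ent}/(6C_1)$, then every rule misses the minimax rate by a factor of at least $e^{\operatorname{Ent}/2}$. A flat histogram has $\operatorname{Ent}=\ln m$, so its threshold is of order $d\log\log\kappa$.

Finally, we identify two situations in which adaptivity does not improve on Eigencurve.

**Corollary 4.** *There is an absolute constant $C_2$ with the following property. Suppose the start is cold and $T\ge m$. Take either*

*(a) any oracle rule and $J=\{i:s_i\ge C_2T\}$, or*

*(b) any sign-blind rule and $J=\{i:s_i\ge C_2\ln(3mT)\}$.*

*Then*
$$\mathbb E[f(w_T)-f(w_*)]\ge\frac{c\,\sigma^2}T\Big(\sum_{i\in J}\sqrt{s_i}\Big)^2 .$$

**Remark 2.** If $d\ge4C_2m^2\ln(3mT)$, the bins omitted in (b) contribute at most $\sqrt d/2\le\sqrt S/2$ to $\sum_i\sqrt{s_i}$. Thus, once the dimension is polylogarithmic in $\kappa$ and $T$, every sign-blind rule has error $\Omega(\sigma^2S/T)$ on every Hessian. This holds even if the rule knows $w_*$.

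## 4 A Hessian-Free Rule with a Simple Form

Eigensearch uses $H$ to reach the optimal threshold. At longer horizons the Euclidean metric suffices, and only $L$ is needed. For $T\ge3$, consider the following rule.

1. Run $n=T-\lceil\sqrt T\rceil$ steps with $\eta_t=1/L$, and set $\hat w=\frac1n\sum_{t=1}^nw_t$.
2. For the remaining steps, use
$$\eta_t=\min\Big\{\frac1{2L},\ \frac{\langle g_t,w_t-\hat w\rangle_+}{\|g_t\|^2}\Big\}. \tag{4.1}$$

Choosing a step to reduce the distance to the solution is the principle behind Polyak's step size and its idealized stochastic versions (Gower et al., 2025). Rule (4.1) replaces the solution by the iterate average.

**Theorem 5.** *For every Hessian, the last iterate of this rule satisfies*
$$\mathbb E[f(w_T)-f(w_*)]\le\frac{d\sigma^2}{2T}+O\Big(\frac{\sigma^2}{T^{3/2}}\Big),$$
*where the hidden factor is polynomial in $d$, $\kappa$ and $\|x_0\|$.*

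Together with Remark 2, this shows that on a flat high-dimensional spectrum and at a sufficiently large polynomial horizon, the rule beats every sign-blind rule by a factor of order $\log\kappa$.

## 5 Discussion

**Eigencurve and Eigensearch.** The ratio $S/d$ is the exponential of the Rényi entropy of order $1/2$ of the histogram. For sign-blind rules, this exponential multiplies the statistical cost $d/\varepsilon$. When the direction of the current gradient is used, the cost is instead additive, and it equals $d$ times the Shannon entropy up to constants.

**Information Used by the Rules.** A user who has an accurate anchor can simply return it. The upper bounds are meant to establish what a scalar learning rate can achieve and to show that Lemma 1 is tight. The lower bounds apply directly to tuned or learned schedulers, including those with exact access to the population loss.

**Limits of the Analysis.** Our lower bounds hold for one benign noise law, and hence for the worst case over any class containing it. Our upper bounds use the Gaussian law, and we do not claim them under a covariance bound alone. Theorem 2 does not determine the complexity when $T_0$ is the dominant term. We have not optimized the constants or run experiments.

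## 6 Conclusion

We determined, up to constants and burn-in, how many steps the last iterate of SGD needs on a quadratic with Gaussian noise under the best adaptive learning rate. The answer depends on the same dyadic histogram as Eigencurve, with the cost $s_i/\varepsilon_i$ of a bin replaced by $s_i\ln(1+1/\varepsilon_i)$. In high dimension, obtaining this improvement requires both a long horizon and the direction of the current gradient.

## A Important Lemmas

The first lemma constructs a potential that is comparable to total progress, but to which only a bounded effective number of bins contribute at any one learning rate.

**Lemma 2.** *Let $J\subset\mathbb Z$ be finite. For $\psi\in(0,\infty)^J$ define*
$$\Phi_i=\Big(1+\sum_{j\in J,\,j\le i}2^{j-i}\psi_j^2\Big)^{1/2},\qquad\Phi(\psi)=\sum_{i\in J}\Phi_i .$$

*(a) $\sum_i\psi_i\le\Phi(\psi)\le|J|+4\sum_i\psi_i$.*

*(b) There are weights $0<\omega_i\le2/\Phi_i$, depending only on $\psi$, such that for every $\psi'$,*
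$$\Phi(\psi')-\Phi(\psi)\le\sum_i\omega_i(\psi_i'^2-\psi_i^2).$$

*(c) If $v_i=\tau2^i\psi_i$ with $\tau\ge0$, then $\sum_{i:v_i\le a}v_i\psi_i/\Phi_i\le16a$ for every $a>0$.*

*Proof.* We use $\sum_{r\ge0}2^{-r/2}<4$ throughout. Part (a) follows from $\Phi_i\ge\psi_i$ and subadditivity of the square root.

For (b), concavity of the square root gives the inequality with $\omega_j=\sum_{i\in J,\,i\ge j}2^{j-i}/(2\Phi_i)$. Since $\Phi_i^2\ge2^{j-i}\Phi_j^2$ for $i\ge j$, we get $\omega_j\le2/\Phi_j$.

For (c), assume $\tau>0$. For $r\ge0$, consider the indices with $v_i\in(2^{-r-1}a,2^{-r}a]$, and let $j$ be the smallest of them. Every $i$ in this group satisfies $\psi_i\le2^{1+j-i}\psi_j$ and $\Phi_i\ge2^{(j-i)/2}\psi_j$. So the ratios $\psi_i/\Phi_i$ in the group sum to at most $8$, and the group contributes at most $8a2^{-r}$. Now sum over $r$. ∎

The second lemma bounds what one scalar can gain from many independent noises. Its proof is Kolmogorov's chaining argument.

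**Lemma 3.** *Let $\zeta_i$ be finitely many independent centered variables with $\mathbb E\zeta_i^4\le M$. Let $u_i:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and eventually constant, with $u_i(0)=0$. Then*
$$\mathbb E\sup_{\eta\ge0}\sum_i\big(u_i(\eta)\zeta_i-u_i(\eta)^2\big)\le C(1+M).$$

*Proof.* Let $V(\eta)=\sum_iu_i(\eta)^2$. For $\eta\le\eta'$, monotonicity gives
$$\sum_i(u_i(\eta')-u_i(\eta))^2\le V(\eta')-V(\eta).$$
Hence $\sum_iu_i(\eta)\zeta_i$ is a continuous function $X_v$ of $v=V(\eta)$. Extend it as a constant beyond $\max V$. Then $X_0=0$, and independence gives $\mathbb E(X_v-X_{v'})^4\le3M(v-v')^2$.

Divide $[0,r]$ into $2^n$ equal intervals. The largest absolute increment of $X$ across one of them has $L^4$ norm at most $(3Mr^22^{-n})^{1/4}$. Summing over $n\ge0$ shows that $X_r^*=\sup_{v\le r}|X_v|$ satisfies $\mathbb E(X_r^*)^4\le CMr^2$. Since $(X-a)_+\le X^4/a^3$ for $a>0$,
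$$\mathbb E\sup_v(X_v-v)\le\mathbb EX_1^*+\sum_{k\ge0}\mathbb E\big(X^*_{2^{k+1}}-2^k\big)_+\le CM^{1/4}+CM\sum_{k\ge0}2^{-k}.\qquad∎$$

## B Proof of Section 2

*Proof of Proposition 1.* Put $r_t=\mathbb E\|x_t\|^2$ and $h=\eta_t\lambda$. By (1.1), $r_{t+1}=(1-h)^2r_t+h^2d$. The minimum over $h$ is $(1/r_t+1/d)^{-1}$. ∎

*Proof of Proposition 2.* Condition on the past and put $q=\|x_t\|^2$. Let $\zeta$ be the coordinate of $\xi_t$ along $x_t$, and let $\chi^2$ be the squared norm of its orthogonal part. These variables are independent, and $\mathbb E\chi^{-2}=1/(d-3)$. Orthogonal projection gives
$$q':=\min_h\|x_t-h(x_t+\xi_t)\|^2=\frac{q\chi^2}{(\sqrt q+\zeta)^2+\chi^2}.$$
Thus $\mathbb E[1+1/q']=(1+1/q)(1+1/(d-3))$. Every rule has $\|x_{t+1}\|^2\ge q'$, with equality for exact line search. Iterate over $t$. ∎

*Proof of Proposition 3.* The scaling property follows from $\ln(1+ru)\le r\ln(1+u)$. The first lower bound follows from $\varepsilon_i\le\varepsilon$. The second follows from Gibbs' inequality, $\sum_is_i\ln(\varepsilon/\varepsilon_i)\ge d\operatorname{Ent}$. For the upper bound, let $\varepsilon_i$ tend to $\varepsilon s_i/d$, and use $1+d/(\varepsilon s_i)\le(d/s_i)(1+1/\varepsilon)$ on the nonempty bins. ∎

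## C Preliminaries

### C.1 One Step in One Bin

For $s\ge8$ and $\delta\in(0,1]$, define
$$\Psi(q)=\frac s\delta\ln\Big(1+\frac\delta q\Big),\qquad q>0.$$
This function is convex and decreasing, $q\Psi(q)$ is increasing, and
$$\Psi'(q)=-\frac s{q(q+\delta)},\qquad\frac s{q+\delta}\le\Psi(q)\le\frac sq. \tag{C.1}$$

**Lemma 4.** *Let $z\in\mathbb R^s\setminus\{0\}$, $I\preceq D\preceq2I$ and $\xi\sim N(0,I_s)$. Put*
$$G=Dz+\xi,\quad W=\langle z,G\rangle,\quad q=\|z\|^2,\quad q_h=\|z-hG\|^2,\quad\psi=\Psi(q),\quad\psi_h=\Psi(q_h).$$
*There are an event $\mathcal E$ with $\Pr(\mathcal E^c)\le Ce^{-cs}$ and a variable $\Lambda\ge0$ with $\mathbb E\Lambda^4\le C(s/\delta)^4$ such that the following hold simultaneously for all real $h$.*

*(a) Almost surely, $q_h>0$ and $\psi_h\le\psi+\Lambda$.*

*(b) If $q>s/200^2$, then on $\mathcal E$ we have $\psi_h^2-\psi^2\le C\min\{|h|,h^{-4}\}$.*

*(c) If $q\le s/200^2$, let $\tilde h$ be $h$ clipped to $[-\bar h,\bar h]$, where $\bar h=\frac16\sqrt{q/s}$. Then on $\mathcal E$,*
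$$\psi_h^2-\psi^2\le\frac{2\psi s}{q(q+\delta)}\Big(2\tilde hW-\frac{s\tilde h^2}4\Big).$$

*Proof.* Let $\xi_\perp$ be the projection of $\xi$ onto a fixed $(s-2)$-dimensional subspace orthogonal to $z$ and $Dz$. Projecting onto this subspace gives
$$\|G\|\ge\|\xi_\perp\|,\qquad\sqrt{q_h}\ge|h|\,\|\xi_\perp\|. \tag{C.2}$$
Let
$$\mathcal E=\big\{\|\xi_\perp\|^2\ge s/2,\ \ \|\xi\|^2\le4s,\ \ |\langle z,\xi\rangle|\le\sqrt{qs}/20\big\}.$$
Standard Gaussian and chi-square tail bounds give $\Pr(\mathcal E^c)\le Ce^{-cs}$.

**(a)** By the triangle inequality and (C.2),
$$\sqrt q\le\sqrt{q_h}+|h|(2\sqrt q+\|\xi\|)\le2\sqrt{q_h}\,\frac{\sqrt q+\|\xi\|}{\|\xi_\perp\|}.$$
So $q_h>0$ and $1/q_h\le Y(1+1/q)$, where $Y=8(1+\|\xi\|^2)/\|\xi_\perp\|^2$. As $\delta\le1$, it follows that $1+\delta/q_h\le(1+Y)(1+\delta/q)$. Take $\Lambda=(s/\delta)\ln(1+Y)$. Its moment bound follows from $\ln^4(1+Y)\le24Y$ and $\mathbb EY=8(1+3/(s-4))$.

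**(b)** Here $\psi\le200^2$, and $\|G\|\le402\sqrt q$ on $\mathcal E$. If $|h|\le1/804$, then $q_h\ge(1-402|h|)^2q$. Since $\Psi$ decreases and $q\Psi(q)$ increases, $\psi_h\le(1-402|h|)^{-2}\psi$. Hence $\psi_h^2-\psi^2\le C|h|$.

If $|h|>1/804$, then (C.1) and (C.2) give $\psi_h^2\le4h^{-4}\le C\min\{|h|,h^{-4}\}$.

**(c)** On $\mathcal E$ we have
$$|W|\le2q+\frac{\sqrt{qs}}{20}\le\frac{\sqrt{qs}}{12},\qquad q_h\ge q-2hW+\frac{sh^2}2 .$$
This parabola is minimized at $2W/s\in[-\bar h,\bar h]$, so clipping $h$ can only lower its value. Thus
$$q_h\ge q(1+u),\qquad\text{where }qu=-2\tilde hW+s\tilde h^2/2 .$$
We have $q|u|\le|\tilde h|\sqrt{qs}/4$. Consequently $|u|\le1/24$ and $4qu^2\le s\tilde h^2/4$.

Let $F=\Psi^2$. The function $q^3|F'(q)|=2\,q\Psi(q)\cdot sq/(q+\delta)$ is increasing. Integrating $F'$ from $q$ to $q(1+u)$ therefore gives, for either sign of $u$,
$$F(q(1+u))-F(q)\le q|F'(q)|\,\frac{(1+u)^{-2}-1}2\le|F'(q)|\,(-qu+4qu^2).$$
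Since $F$ is decreasing and $-qu+4qu^2\le2\tilde hW-s\tilde h^2/4$, the claim follows. ∎

### C.2 One Step of Line Search

Work in an eigenbasis of $H$, with eigenvalues $\lambda_j$. Given an anchor, put $y_t=H^{-1/2}(w_t-\hat w)/\sigma$ and $\beta=H^{1/2}(\hat w-w_*)/\sigma$. Then
$$x_t=Hy_t+\beta,\qquad y_{t+1}=y_t-\eta_t(Hy_t+\beta+\xi_t),$$
and (3.3) minimizes $\|y_{t+1}\|_P^2$.

**Lemma 5.** *Let $P=\operatorname{diag}(P_j)\succ0$ and $Z=\operatorname{tr}P$. Fix $y,\beta$ and $a\ge0$, and put*
$$B=\beta^\top PH^{-1}\beta,\qquad\gamma_j=\min\Big\{\frac1{8\kappa},\ a\lambda_j+\frac{P_j}{32Z}\Big\}.$$
*For $\xi\sim N(0,I_d)$,*
$$\mathbb E\min_{0\le\eta\le1/(2L)}\|y-\eta(Hy+\beta+\xi)\|_P^2\le\sum_j(1-\gamma_j)P_jy_j^2+8a^2Z+\frac{B^2}{16Z}.$$

*Proof.* If $y=0$, take $\eta=0$. Otherwise put $A=y^\top PHy$. For $0\le\eta\le1/(2L)$, convexity gives
$$\big(y_j-2\eta(\lambda_jy_j+\beta_j)\big)^2\le(1-2\eta\lambda_j)y_j^2+2\eta\beta_j^2/\lambda_j .$$
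The updated point is the midpoint of $y-2\eta(Hy+\beta)$ and $y-2\eta\xi$. Its squared $P$-norm is therefore at most
$$\|y\|_P^2-\eta A+\eta B-2\eta\langle Py,\xi\rangle+2\eta^2\|\xi\|_P^2 .$$

We bound the minimum by the choice $\eta=\alpha\mathbf 1\{\langle Py,\xi\rangle>0\}$, where
$$\Gamma=A+\|Py\|,\qquad\alpha=\min\Big\{\frac\Gamma{8Z},\frac1{2L}\Big\}.$$
For this choice, $\mathbb E\eta=\alpha/2$, $\mathbb E[\eta\langle Py,\xi\rangle]=\alpha\|Py\|/\sqrt{2\pi}$ and $\mathbb E[\eta^2\|\xi\|_P^2]=\alpha^2Z/2$. Using $\alpha B/2\le\alpha^2Z+B^2/(16Z)$, the expectation is at most
$$\|y\|_P^2-\frac{\alpha\Gamma}2+2\alpha^2Z+\frac{B^2}{16Z}\le\|y\|_P^2-\min\Big\{\frac{\Gamma^2}{32Z},\frac\Gamma{8L}\Big\}+\frac{B^2}{16Z}.$$
The result follows from
$$\frac\Gamma{8L}\ge\frac{\|y\|_P^2}{8\kappa},\qquad\frac{\Gamma^2}{32Z}\ge\frac{A^2+\|Py\|^2}{32Z}\ge aA-8a^2Z+\frac{\|Py\|^2}{32Z}.\qquad∎$$

## D Proof of Theorems

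### D.1 Proof of Lemma 1

Take $C_0\ge12$, so that $s_i\ge8$ on $J$. Let $D_i$ be the restriction of $H/\ell_i$ to bin $i$. At time $t$, put
$$z_i=D_i^{-1}x_t^{(i)},\quad q_i=\|z_i\|^2,\quad G_i=x_t^{(i)}+\xi_t^{(i)},\quad h_i=\eta_t\ell_i .$$
Then $q_i\le\|x_t^{(i)}\|^2\le4q_i$, and (1.1) sends $z_i$ to $z_i-h_iG_i$. So Lemma 4 applies in each bin of $J$, and part (a) keeps $q_i$ positive. We use its notation with a subscript $i$, and write $\psi_i'$ for the value after the step.

Let $\Phi$ be the potential of Lemma 2. Condition on the seed and on $\xi_0,\dots,\xi_{t-1}$. We will prove that
$$\mathbb E\Phi(\psi')-\Phi(\psi)\le C. \tag{D.1}$$

**Step 1: reduction to a clipped quadratic.** Let $J_0=\{i\in J:q_i\le s_i/200^2\}$. For $i\in J_0$ define
$$\nu_i=\frac{2\omega_i\psi_is_i}{q_i(q_i+\delta)},\qquad Q_i=\nu_i\Big(2\tilde h_iW_i-\frac{s_i\tilde h_i^2}4\Big),$$
and put $Q_i=0$ on $J\setminus J_0$. From $\omega_i\le2/\Phi_i$, $\Phi_i\ge\max\{1,\psi_i\}$ and (C.1),
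$$\nu_iq_i(q_i+\delta)\le4s_i,\qquad\nu_iq_i\le4\psi_i^2/\Phi_i. \tag{D.2}$$
Lemma 4 gives, for every $i\in J$,
$$\omega_i(\psi_i'^2-\psi_i^2)\le Q_i+C\min\{|h_i|,h_i^{-4}\}+\mathbf 1_{\mathcal E_i^c}\big(4\Lambda_i+2\Lambda_i^2+|Q_i|\big). \tag{D.3}$$
The middle terms sum to at most $C$, because $h_i=2^i\mu\eta_t$.

For the last term, note that for $i\in J_0$,
$$|Q_i|\le\nu_iq_i\Big(1+\frac{|W_i|}{\sqrt{q_is_i}}\Big),\qquad\nu_iq_i\le\frac{4s_i}\delta,\qquad\mathbb EW_i^2\le4q_i^2+q_i\le Cq_is_i .$$
By Cauchy–Schwarz, the last term of (D.3) has expectation at most $C(s_i/\delta)^2e^{-cs_i}$. For a sufficiently large absolute $C_0$, this is at most $C/m$. By Lemma 2(b), it remains to show that $\mathbb E\sum_{i\in J_0}Q_i\le C$.

**Step 2: the part of the noise that the rule can use.** For a general oracle rule, where $\delta=1$, put $\widehat W_i=W_i$.

A sign-blind $\eta_t$ is a function of the unordered pairs $\{G_j,-G_j\}$, $0\le j<m$. The $G_j$ are independent with laws $N(x_t^{(j)},I)$. Hence the conditional expectation of $W_i$ given these pairs is
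$$\widehat W_i=W_i\tanh\langle x_t^{(i)},G_i\rangle .$$

In both cases, replacing $W_i$ by $\widehat W_i$ leaves $\mathbb EQ_i$ unchanged, since $\tilde h_i$ is a bounded function of $\eta_t$. The $\widehat W_i$ are independent, with means $\langle z_i,D_iz_i\rangle\in[q_i,2q_i]$. We claim that $U_i=\widehat W_i-\mathbb E\widehat W_i$ satisfies
$$(\mathbb EU_i^4)^{1/2}\le Cq_i(q_i+\delta). \tag{D.4}$$

Conditional Jensen gives $\mathbb EU_i^4\le3q_i^2$. This proves (D.4) if $\delta=1$ or $q_i\ge1$. In the remaining case the rule is sign-blind and $q_i<1$. Then
$$|\widehat W_i|\le|\langle z_i,G_i\rangle|\,|\langle D_iz_i,G_i\rangle| .$$
Both inner products are Gaussian with mean and standard deviation at most $4\sqrt{q_i}$. Thus $\mathbb EU_i^4\le Cq_i^4$, which proves (D.4).

We now have
$$\mathbb E\sum_{J_0}Q_i\le\mathbb E\sum_{J_0}\nu_i\Big(4|\tilde h_i|q_i-\frac{s_i\tilde h_i^2}8\Big)+\mathbb E\sum_{J_0}\nu_i\Big(2\tilde h_iU_i-\frac{s_i\tilde h_i^2}8\Big). \tag{D.5}$$

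**Step 3: progress from the mean gradient.** A term in the first sum is positive only if $|\tilde h_i|<32q_i/s_i$. On $J_0$,
$$\frac{32q_i}{s_i}\le\frac{32}{200}\sqrt{\frac{q_i}{s_i}}<\bar h_i .$$
So a positive term has $\tilde h_i=h_i$, and $v_i:=|h_i|\psi_i\le32$ by (C.1). By (D.2), the term is at most $16v_i\psi_i/\Phi_i$. Lemma 2(c), with $\tau=|\eta_t|\mu$, bounds the first sum by an absolute constant for every value of $\eta_t$.

**Step 4: progress from the noise.** Put
$$u_i(\eta)=\sqrt{\nu_is_i/8}\,\min\{\eta\ell_i,\bar h_i\},\qquad\zeta_i=2\sqrt{8\nu_i/s_i}\;U_i .$$
By (D.2) and (D.4), $\mathbb E\zeta_i^4\le C$. The second sum in (D.5) equals
$$\sum_{J_0}\big(\operatorname{sign}(\eta_t)\,u_i(|\eta_t|)\zeta_i-u_i(|\eta_t|)^2\big).$$
Applying Lemma 3 to $(\zeta_i)$ and to $(-\zeta_i)$ bounds its expectation by $C$. This proves (D.1).

**Step 5: summation.** Let $q_{i,t}$ be the value of $q_i$ at time $t$. Summing (D.1) and using Lemma 2(a) and (C.1) gives
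$$\mathbb E\sum_{i\in J}\Psi_i(q_{i,T})\le CT+m+16\sum_{i\in J}\frac{s_i}{\|x_0^{(i)}\|^2}.$$
Each $\Psi_i$ is convex and decreasing, and $q_{i,T}\le\|x_T^{(i)}\|^2$. Jensen's inequality yields (3.4). ∎

### D.2 Proof of Theorem 1

By (3.1), $\sum_{k\in\mathbb Z}e_k=3\varepsilon$ and $e_k/e_{k-1}\in[1/2,2]$. Hence
$$2\le\theta_{k-1}/\theta_k\le8. \tag{D.6}$$
In particular, $p_i^{(k)}$ increases with $k$. It never exceeds $\ell_i^2$.

**Number of steps.** Fix $i$ and put $u=\theta_i\ell_i^2=1/e_i\le1/\varepsilon_i$. By (D.6),
$$\sum_{k\in\mathbb Z}\theta_kp_i^{(k)}\le\sum_{r\ge0}\frac{2^{-r}u}{1+2^{-r}u}+\sum_{r\ge1}2^{-r}\frac u{1+u}\le3\ln(1+u).$$
For the first sum we used $\frac r{1+r}\le2[\ln(1+r)-\ln(1+r/2)]$, valid for all real $r\ge0$, and telescoped. Multiplying by $s_i$ and summing gives
$$\sum_k\theta_kZ_k\le3\sum_is_i\ln(1+1/\varepsilon_i).$$
The bound on $n$ now follows from (3.2).

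**One step.** In stage $k$, condition on $\beta$ and the past, and apply Lemma 5 with $a=3/(\ell_kn_k)$. Note that $Z=\operatorname{tr}P\le Z_k$. Put $\rho_i=\ln(p_i^{(k)}/p_i^{(k-1)})$. We check that $\gamma_j\ge\rho_i/n_k$ for every eigenvalue $\lambda_j$ in bin $i$.

- If $i\ge k$, then $\rho_i=\ln16<3$ and $a\lambda_j\ge3/n_k$.
- If $i<k$, then $p_i^{(k)}/p_i^{(k-1)}\le1+7\theta_kp_i^{(k)}\le8$ by (D.6). So $\rho_i\le\min\{3,7\theta_kp_i^{(k)}\}$, and
$$\frac{P_j}{32Z}\ge\frac{p_i^{(k)}}{256Z_k}\ge\frac{7\theta_kp_i^{(k)}}{n_k}.$$

In both cases $1/(8\kappa)\ge3/n_k$, which completes the check. It follows that $(1-\gamma_j)P_j\le e^{-\rho_i/n_k}P_j$, and the right side is the weight one step earlier.

Thus each step increases the expected squared norm of $y$, measured in the current metric, by at most $8a^2Z_k+\mathbb EB^2/(16Z)$. Over stage $k$, the first term totals
$$\frac{72Z_k}{\ell_k^2n_k}\le\frac{e_k}{24}.$$
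For the second term, the Gaussian fourth moment, Cauchy–Schwarz and $P_j\le\lambda_j^2$ give
$$\mathbb EB^2\le3v^2\Big(\sum_j\frac{P_j}{\lambda_j}\Big)^2\le3v^2Z\sum_j\frac{P_j}{\lambda_j^2}\le3v^2Zd .$$
Let $P^{(k)}$ be the matrix with bin weights $p_i^{(k)}$. Summing over all steps,
$$\mathbb E\|y_n\|^2_{P^{(K)}}\le\mathbb E\|y_0\|^2_{P^{(-K)}}+\frac\varepsilon8+\frac3{16}v^2dn. \tag{D.7}$$

**Endpoints.** We have $P^{(-K)}\preceq16^{-K}H^2$. So the first term on the right of (D.7) is at most $16^{-K}R\le\varepsilon/8$.

Since $2^{m-1}\le\kappa$, we have $e_0\ge\varepsilon/\kappa$. Hence $\theta_K\le2^{-K}\kappa/(\mu^2\varepsilon)\le L^{-2}$. Also $K\ge m$, so $p_i^{(K)}\ge\ell_i^2/2$ and $H^2\preceq8P^{(K)}$. Multiplying (D.7) by $8$ and using $Hy_n=x_n-\beta$ completes the proof. ∎

### D.3 Proof of Theorem 2

**Upper bounds.** Choose budgets with sum $\varepsilon$ whose cost in (2.1) is at most $2\mathcal N(\varepsilon)$. With $\hat w=w_*$, Theorem 1 gives error at most $2\varepsilon$ within $C(\mathcal N(\varepsilon)+T_0)$ steps.

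For a data-driven rule, let $n$ be the length of Eigensearch with $2R$ in place of $R$. First take $n'=\max\{n,\lceil d/\varepsilon\rceil\}$ steps with learning rate zero. Let $\bar g$ be the mean of their gradients and set $\hat w=w_0-H^{-1}\bar g$. Then $\beta\sim N(0,I/n')$ and $\mathbb E\|x_0-\beta\|^2\le2R$. Now run Eigensearch. By Theorem 1, the final error is at most
$$2\Big(2\varepsilon+\frac{3dn}{2n'^2}\Big)+\frac{2d}{n'}\le9\varepsilon .$$
The total length is at most $C(\mathcal N(\varepsilon)+d/\varepsilon+T_0)$. Replacing $\varepsilon$ by $\varepsilon/9$ changes these bounds only by constants, by Proposition 3.

**Lower bound for all rules.** Since $R\ge d$, some cold start has $\|x_0\|^2\le R$. Suppose a rule achieves error $\varepsilon$ from it in $T$ steps. Apply Lemma 1 with $\delta=1$ and $J=\{i:s_i\ge C_0\ln(2m)\}$. In (2.1), use the budget $\mathbb E\|x_T^{(i)}\|^2$ for $i\in J$ and the budget $\varepsilon/m$ elsewhere. This gives
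$$\mathcal N(2\varepsilon)\le C_1(T+2m)+C_0\,m\ln(2m)\ln(1+m/\varepsilon)\le C(T+T_0),$$
where we used $m\le2\kappa$ and $m\ln(2m)\le C\kappa$. As $\mathcal N(\varepsilon)\le2\mathcal N(2\varepsilon)$, this proves the oracle lower bound. It also applies to data-driven rules.

**Statistical lower bound.** We use the standard hypercube argument. Keep $w_0$ fixed, and draw $w_*$ so that $x_0$ is uniform on $\{\pm T^{-1/2}\}^d$. Then $\|x_0\|^2\le R$. Since
$$g_t=H(w_t-w_0)+\sigma H^{1/2}(x_0+\xi_t),$$
a data-driven rule makes $x_0-x_T=H^{1/2}(w_0-w_T)/\sigma$ a function of the seed and the observations $x_0+\xi_t$, $t<T$. This vector is an estimator of $x_0$ with squared error $\|x_T\|^2$.

In each coordinate, the best test of the sign errs with probability $\Pr(N(0,1)>1)>1/7$, and a sign error costs at least $1/T$. So $\mathbb E\|x_T\|^2\ge d/(7T)$ for some $w_*$, and $T_{\rm data}(\varepsilon)\ge d/(7\varepsilon)$.

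Finally, for $\varepsilon\le1$, Proposition 3 gives $d\operatorname{Ent}\le\mathcal N(\varepsilon)\le d\operatorname{Ent}+d/\varepsilon$. ∎

### D.4 Proof of Corollaries 3 and 4

*Corollary 3.* Theorem 2 and Proposition 3 give $T_{\rm data}(\varepsilon)\le C(d/\varepsilon+d\operatorname{Ent}+T_0)$ for all $\varepsilon>0$. Take $\varepsilon$ to be a large constant multiple of $d/T$. Under the assumption of (a), we get $T_{\rm data}(\varepsilon)\le T$. Pad the run with zero learning rates.

For (b), put $\varepsilon=\mathbb E\|x_T\|^2$, which we may assume finite. Proposition 3 and Lemma 1, applied to all nonempty bins, give
$$d\operatorname{Ent}+d\ln(1/\varepsilon)\le\mathcal N(\varepsilon)\le3C_1T.\qquad∎$$

*Corollary 4.* Let $C_2=\max\{C_0,3C_1\}$. Take $\delta=1$ in (a) and $\delta=1/T$ in (b). In both cases Lemma 1 applies to $J$, its right side is at most $3C_1T$, and $s_i/\delta\ge3C_1T$ on $J$.

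Put $\varepsilon_i=\mathbb E\|x_T^{(i)}\|^2$, which we may assume finite. Then $\ln(1+\delta/\varepsilon_i)\le1$ on $J$, so $\ln(1+\delta/\varepsilon_i)\ge\delta/(2\varepsilon_i)$. Hence $\sum_Js_i/\varepsilon_i\le6C_1T$. By Cauchy–Schwarz,
$$\Big(\sum_J\sqrt{s_i}\Big)^2\le\Big(\sum_J\frac{s_i}{\varepsilon_i}\Big)\Big(\sum_J\varepsilon_i\Big)\le6C_1T\,\mathbb E\|x_T\|^2.\qquad∎$$

### D.5 Proof of Theorem 5

Put $r_j=1-\lambda_j/L$. Solving (1.1) during the first phase shows that $\beta=\frac1n\sum_{t=1}^nx_t$ has coordinates
$$\beta_j=\frac1n\sum_{t=1}^nr_j^t\,x_{0,j}-\frac1n\sum_{t=0}^{n-1}(1-r_j^{n-t})\,\xi_{t,j}.$$
Thus $\beta$ is Gaussian, with
$$\mathbb E\|\beta\|^2\le\frac dn+\frac{\kappa^2\|x_0\|^2}{n^2},\qquad\mathbb E\|\beta\|^4\le3\big(\mathbb E\|\beta\|^2\big)^2 .$$
The same recursion gives $\mathbb E\|x_n\|^2\le\|x_0\|^2+d$.

Rule (4.1) is the line search (3.3) with $P=H$. Condition on the first phase and apply Lemma 5 with $a=0$. With $\gamma=\mu/(32\operatorname{tr}H)\ge1/(32d\kappa)$, we obtain for $t\ge n$
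$$\mathbb E\|y_{t+1}\|_H^2\le(1-\gamma)\,\mathbb E\|y_t\|_H^2+\frac{\mathbb E\|\beta\|^4}{16\operatorname{tr}H}.$$
Iterate this and use $\mu\|y\|_H^2\le\|Hy\|^2\le L\|y\|_H^2$ to get
$$\mathbb E\|x_T-\beta\|^2\le\kappa e^{-\gamma\sqrt T}\,\mathbb E\|x_n-\beta\|^2+2\kappa\,\mathbb E\|\beta\|^4 .$$
Since $e^{-\gamma\sqrt T}\le24/(\gamma^4T^2)$, the right side is $O(T^{-2})$, with a factor polynomial in $d$, $\kappa$ and $\|x_0\|$. The triangle inequality in $L^2$ and $n=T-\lceil\sqrt T\rceil$ now give $\mathbb E\|x_T\|^2\le d/T+O(T^{-3/2})$. Multiplying by $\sigma^2/2$ proves the theorem. ∎
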